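# STRONGLY CONVERGENT REGULARIZATION OF EMBEDDED VARIATIONAL INEQUALITIES WITH BOUNDED PSEUDO-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality with a bounded pseudo-monotone operator is embedded into a reflexive Banach space. The operator is known approximately, and the perturbed constraint sets converge in the sense of Mosco. We give a regularization procedure whose whole sequence converges in norm to one solution if the embedded inequality is solvable, and has no bounded subsequence otherwise. No coercivity, uniqueness, condition $S$ or a priori bound is assumed. The regularization parameter has to tend to zero slowly enough, and we give an explicit rule for it when suitable error bounds are known. With pseudo-monotonicity taken in the weak\* sense, the result extends to duals of Asplund spaces. In every other dual space no strongly convergent procedure exists.

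## 1. INTRODUCTION

Let $Y$ be a real Banach space, $\Omega\subset Y$ a nonempty closed convex set, $F:D(F)\subseteq Y\to Y^*$ an operator, and $f\in Y^*$. We study the variational inequality (VI)

$$
\text{find } y\in\Omega \text{ such that }\ \langle Fy-f,v-y\rangle\ge 0,\quad \forall v\in\Omega, \tag{1}
$$

when only approximations $(F_n,f_n,\Omega_n)$ of the data are given.

Let $\zeta$ be a continuous linear map from a reflexive Banach space $X$ into $Y$, with $\zeta(X)\subseteq D(F)$. Put

$$
K=\zeta^{-1}(\Omega),\quad K_n=\zeta^{-1}(\Omega_n),\quad Ax=\zeta^*(F\zeta x-f),\quad A_nx=\zeta^*(F_n\zeta x-f_n). \tag{2}
$$

The embedded form of (1) is

$$
\text{find } x\in K \text{ such that }\ \langle Ax,z-x\rangle\ge 0,\quad \forall z\in K. \tag{3}
$$

In the spirit of Browder and Ton [4], Djafari Rouhani and Khan [5] regularized (3) by looking for $x_n\in K_n$ with

$$
\langle A_nx_n+\epsilon_nRx_n,z-x_n\rangle\ge-\epsilon_n\kappa(\|\zeta x_n\|)\|\zeta z-\zeta x_n\|,\quad\forall z\in K_n, \tag{4}
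$$

where $R$ is hemicontinuous and strongly monotone and $\kappa$ is bounded. They take $F$ bounded, demicontinuous and pseudo-monotone, subject to a one-sided growth condition, and let $K_n\to K$ in the sense of Mosco. Their main result [5, Theorem 3.2] says that *if* $(x_n)$ is bounded, then its weak cluster points solve (3). Under a further hypothesis, such as condition $S$, they obtain strongly convergent subsequences [5, Theorem 3.3]. They close by asking about the converse, that is, whether solvability forces the regularized solutions to be bounded.

For (4) itself the converse fails on the real line (Example 3.2). The aim of this paper is to modify (4) so that the converse holds, with convergence in place of boundedness. We relax the inequality and choose one of its solutions $y_n$ by a rule that is fixed in advance for the space $X$. For bounded pseudo-monotone $F$, with vanishing errors in $F$ and $f$ and Mosco convergence of $K_n$, we prove the following.

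* If (3) has no solution, then $(y_n)$ has no bounded subsequence.
* If (3) has a solution and $\epsilon_n\to0$ slowly enough, then the whole sequence $(y_n)$ converges in norm to a solution. The limit does not depend on the perturbations, and its norm is within a prescribed $\theta>0$ of the least norm of a solution.

If $\Omega_n=\Omega$, "slowly enough" means that the errors are $o(\epsilon_n)$, as in [5]. Under Mosco convergence alone the admissible speed depends on the data, and we show that this is unavoidable. We also show that $\theta=0$ is impossible for any method. Our main result, Theorem 3.2, allows $X$ to be the dual of any Asplund space, and Proposition 3.2 shows that no other dual space will do. Set-valued operators are covered under the conditions of Theorem 3.1(b), (c).

Regularized inequalities with an error term are due to Liskovets [13], who also treated pseudo-monotone operators on approximately given sets [14]; see also [1]. Gwinner [11] obtained the converse mentioned above under additional conditions on the operator. Bianchi, Kassay and Pini [3] regularized set-valued pseudo-monotone inequalities in reflexive spaces. They prove weak convergence, and strong convergence under strengthened coercivity conditions. Minimizing a functional over a set of approximate solutions is the classical residual method. Its general theory [10, Theorem 3.10] gives convergent subsequences, and gives convergence of the whole sequence when the minimizing solution is unique. The solution set of (3) need not be convex, so this uniqueness is not available for the norm.

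Two further ideas are borrowed. Evaluating the operator at neighboring points follows Filippov's treatment of discontinuous equations [8]. Our rule of choice adapts the construction of selectors of the first Baire class by Jayne and Rogers [12] and by Ghoussoub, Maurey and Schachermayer [9]; the link between that class and regularizability is due to Vinokurov [18]. To apply such a rule to (3), we need a relaxed inequality that is eventually satisfied by *every* exact solution and still has no spurious weak limits. Proposition 3.1 and Theorem 3.1 provide one.

Section 2 collects definitions and known facts. Section 3 contains the procedure, its convergence, and examples showing its scope and its limits. Section 4 contains some final remarks.

## 2. PRELIMINARIES

From now on $X=Z^*$ is the dual of a real Banach space $Z$, and $B_r$ is the closed ball of radius $r$ about $0$ in $X$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak\* convergence in $X$. If $X$ is reflexive, we take $Z=X^*$, so that $\rightharpoonup$ is weak convergence.

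**Definition 2.1.** Let $A:X\rightrightarrows X^*$ have nonempty, convex, $\sigma(X^*,X)$-compact values. It is *bounded* if it maps bounded sets to bounded sets. It is *pseudo-monotone* if, whenever $u_n\rightharpoonup u$, $g_n\in Au_n$ and $\limsup\langle g_n,u_n-u\rangle\le0$, there is for each $z\in X$ an element $g\in Au$ with

$$
\liminf\langle g_n,u_n-z\rangle\ge\langle g,u-z\rangle .
$$

If $Z$ is neither reflexive nor separable, we require this for bounded nets as well.

For the operator $F$ on $Y$, pseudo-monotonicity refers, as usual, to weakly convergent sequences and to points of $D(F)$.

A pseudo-monotone operator satisfies

$$
u_n\rightharpoonup u,\quad g_n\in Au_n\quad\Longrightarrow\quad\liminf\langle g_n,u_n-u\rangle\ge0. \tag{5}
$$

Indeed, if the lower limit were negative, we could apply the definition with $z=u$ to a subsequence realizing it. If $A$ is also bounded and single-valued, then $u\mapsto\langle Au,v\rangle$ is norm continuous for every $v\in X$. To see this, apply the definition to a sequence $u_n\to u$ with $z=u\pm v$.

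**Definition 2.2** (Mosco [15]). The sets $K_n$ *converge to $K$ in the sense of Mosco* if:

* (M1) $z_j\in K_{n_j}$, $n_j\uparrow\infty$ and $z_j\rightharpoonup z$ imply $z\in K$;
* (M2) every $z\in K$ is the norm limit of a sequence $z_n\in K_n$.

The following facts can be found in [6], [16], [17].

**Theorem 2.1.** *For a Banach space $Z$ the following are equivalent:*

*(a) every separable closed subspace of $Z$ has a separable dual;*

*(b) every nonempty bounded subset of $Z^*$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.*

*Such a space is called an Asplund space. If $Z$ is Asplund or separable, then every bounded sequence in $Z^*$ has a weak\* convergent subsequence.*

In particular, $Z$ is Asplund if $X$ is reflexive or separable.

We also use Fan's minimax theorem [7] in the following form. If $P$ is a compact convex set, $Q$ is a convex set, and $\varphi:P\times Q\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_P\inf_Q\varphi=\inf_Q\max_P\varphi$.

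## 3. REGULARIZATION

The following hypotheses are in force up to and including Theorem 3.3.

* **(H1)** $X=Z^*$, where $Z$ is Asplund or separable.
* **(H2)** $K$ and $K_n$ are nonempty convex subsets of $X$, the set $K$ is weak\* closed, and $K_n\to K$ in the sense of Mosco.
* **(H3)** $A:X\rightrightarrows X^*$ is bounded and pseudo-monotone.
* **(H4)** $A_n:D_n\rightrightarrows X^*$, where $K_n\subseteq D_n\subseteq X$. For $u\in D_n$, every element of either of the sets $Au$, $A_nu$ lies within $\delta_n\kappa(\|u\|)$ of some element of the other. Here $0<\delta_n\to0$, and $\kappa:\mathbb R_+\to\mathbb R_+$ is nondecreasing.

The setting of [5] is the case in which $X$ is reflexive, $A$ is single-valued and $D_n=K_n$; see Corollary 3.1. Let $S$ be the solution set of (3), that is, the set of $x\in K$ for which some $g\in Ax$ satisfies $\langle g,z-x\rangle\ge0$ for all $z\in K$. By the minimax theorem, a point $x\in K$ belongs to $S$ if and only if

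$$
\max_{g\in Ax}\langle g,z-x\rangle\ge0,\quad\forall z\in K. \tag{6}
$$

For $\epsilon>0$ we consider the following regularized VI: *find $x\in X$ with $\operatorname{dist}(x,K_n)\le\epsilon$ such that for every $z\in K_n$ there are $u\in D_n$ and $g\in A_nu$ with*

$$
\|u-x\|\le\epsilon,\qquad\langle g,z-u\rangle\ge-\epsilon\,(1+\|z-u\|). \tag{7}
$$

Its solution set is denoted by $S_n(\epsilon)$. This set depends only on the perturbed data, and it increases with $\epsilon$. Note that the point $u$ may depend on the test element $z$.

We begin with two auxiliary results. In the proofs, $C$ denotes constants independent of $n$.

**Lemma 3.1.** *For every $r>0$, the set $S\cap B_r$ is weak\* compact.*

*Proof.* Let $x_i\in S\cap B_r$ and $x_i\rightharpoonup x$, so that $x\in K\cap B_r$. Choose $g_i\in Ax_i$ with $\langle g_i,x_i-z\rangle\le0$ for all $z\in K$. This holds in particular for $z=x$. Hence for each $z\in K$, pseudo-monotonicity gives $g\in Ax$ with

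$$
\langle g,x-z\rangle\le\liminf\langle g_i,x_i-z\rangle\le0.
$$

By (6), $x\in S$. If $Z$ is reflexive, sequences suffice by the Eberlein–Šmulian theorem. If $Z$ is separable, they suffice because $B_r$ is weak\* metrizable. In the remaining case the argument applies to nets. $\square$

**Proposition 3.1.** *Let $0<\epsilon_n\to0$. If, along a subsequence, $x_n\in S_n(\epsilon_n)$ and $x_n\rightharpoonup x$, then $x\in S$.*

*Proof.* We work along the subsequence. Since $\operatorname{dist}(x_n,K_n)\to0$, (M1) gives $x\in K$. Put

$$
\gamma_n=\sup\{\max(0,\langle h,x-u\rangle):\ \|u-x_n\|\le\epsilon_n,\ h\in Au\}.
$$

These numbers are finite because $A$ is bounded, and $\gamma_n\to0$ by (5).

Fix $z\in K$, and choose $p_n,z_n\in K_n$ with $p_n\to x$ and $z_n\to z$. Define $t_n>0$ by

$$
t_n^2=\gamma_n+\epsilon_n+\delta_n+\|p_n-x\|+\|z_n-z\|.
$$

Then $t_n\to0$. For large $n$, the point $w_n=(1-t_n)p_n+t_nz_n$ belongs to $K_n$ and lies within $t_n^2$ of $x+t_n(z-x)$.

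Test (7) with $w_n$, and let $u_n$ and $g_n\in A_nu_n$ be the elements obtained. Then $u_n\rightharpoonup x$. By (H4) there is $h_n\in Au_n$ with $\|h_n-g_n\|\le C\delta_n$. Since $(u_n)$, $(w_n)$ and $(h_n)$ are bounded, (7) yields

$$
\langle h_n,u_n-x\rangle+t_n\langle h_n,x-z\rangle\le Ct_n^2. \tag{8}
$$

It follows that $\limsup\langle h_n,u_n-x\rangle\le0$. We also have $\langle h_n,u_n-x\rangle\ge-\gamma_n\ge-t_n^2$, so (8) gives $\langle h_n,x-z\rangle\le(C+1)t_n$. Adding these two estimates, we obtain

$$
\limsup\langle h_n,u_n-z\rangle\le0.
$$

By pseudo-monotonicity there is $g\in Ax$ with $\langle g,x-z\rangle\le0$. Thus (6) holds. $\square$

We turn to the solvability of (7). For $x\in X$ let

$$
\eta_n(x)=\inf\{\epsilon>0:\ x\in S_n(\epsilon)\}.
$$

This number is finite, as one sees by using a fixed $u\in K_n$ and $g\in A_nu$ in (7). Clearly $x\in S_n(\epsilon)$ whenever $\epsilon>\eta_n(x)$.

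**Theorem 3.1.** *Let $x\in S$.*

*(a) If $A$ is single-valued, then $\eta_n(x)\to0$.*

*(b) If $X$ is reflexive and $K\subseteq D_n$ for all $n$, then $\eta_n(x)\to0$.*

*(c) Suppose that*

$$
\operatorname{dist}(z,K_n)\le\delta_n\kappa(\|z\|)\ \ (z\in K),\qquad\operatorname{dist}(z,K)\le\delta_n\kappa(\|z\|)\ \ (z\in K_n). \tag{9}
$$

*If $K\subseteq D_n$ for all $n$, or if $A$ is single-valued and locally Lipschitz, then $\eta_n(x)=O(\delta_n)$.*

*Proof.* Choose $p_n\in K_n$ with $d_n:=\|p_n-x\|\le\operatorname{dist}(x,K_n)+\delta_n$. By (M2), $d_n\to0$.

(a) Suppose that $x\notin S_n(\epsilon)$ along a subsequence, for some $\epsilon\in(0,1]$. For large $n$ we have $d_n\le\epsilon$ and $\delta_n\kappa(\|x\|+1)\le\epsilon/2$. So there is $z_n\in K_n$ for which (7) cannot be satisfied, and (H4) gives

$$
\langle Au,z_n-u\rangle\le-\frac\epsilon2(1+\|z_n-u\|)\quad\text{for all }u\in K_n\text{ with }\|u-x\|\le\epsilon. \tag{10}
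$$

Put $s_n=(1+\|z_n-p_n\|)^{-1}$ and $v_n=s_n(z_n-p_n)$. Then $\|v_n\|\le1$ and $p_n+v_n\in K_n$. Passing to a further subsequence, we may assume that $v_n\rightharpoonup v$. By (M1), $x+v\in K$, and therefore $\langle Ax,v\rangle\ge0$. Since $\langle A(\cdot),v\rangle$ is continuous, we can fix $t\in(0,\epsilon/2]$ such that

$$
\langle Au,v\rangle\ge-\frac\epsilon4\quad\text{whenever }\|u-x\|\le2t.
$$

Let $u_n=p_n+tv_n\in K_n$. For large $n$ we have $\|u_n-x\|\le2t\le\epsilon$. Moreover, $z_n-u_n=c_n(z_n-p_n)$ with $c_n=1-ts_n\in(0,1)$. Hence (10) gives

$$
c_n\langle Au_n,z_n-p_n\rangle\le-\frac\epsilon2\,c_n(1+\|z_n-p_n\|),
$$

that is, $\langle Au_n,v_n\rangle\le-\epsilon/2$. Now $u_n\rightharpoonup\bar u:=x+tv$, while

$$
\langle Au_n,u_n-\bar u\rangle=\langle Au_n,p_n-x\rangle+t\langle Au_n,v_n\rangle-t\langle Au_n,v\rangle\le Cd_n-\frac{t\epsilon}4 .
$$

This contradicts (5).

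(b), (c). Let $g\in Ax$ satisfy $\langle g,z-x\rangle\ge0$ for all $z\in K$, and put

$$
\sigma_n=\sup\{\max(0,\langle g,x-w\rangle):\ w\in K_n,\ \|w-p_n\|\le1\}.
$$

Given $z\in K_n$, the choice $w=p_n+(z-p_n)/(1+\|z-p_n\|)$ shows that

$$
\langle g,z-p_n\rangle\ge-(\sigma_n+\|g\|d_n)(1+\|z-p_n\|).
$$

Take $u_n=x$ if $K\subseteq D_n$, and $u_n=p_n$ in the Lipschitz case. In both cases $u_n\in D_n$ lies within $d_n$ of $x$ and of $p_n$. For large $n$ there is $g_n\in A_nu_n$ with $\|g_n-g\|\le C(\delta_n+d_n)$. Therefore

$$
\langle g_n,z-u_n\rangle\ge-C(\sigma_n+d_n+\delta_n)(1+\|z-u_n\|),\quad\forall z\in K_n,
$$

with $C$ independent of $z$. Thus $\eta_n(x)\le C(\sigma_n+d_n+\delta_n)$ for large $n$.

In case (b), every bounded sequence $w_j\in K_{n_j}$ has a subsequence converging weakly to a point of $K$, and $g$ is weakly continuous. Hence $\sigma_n\to0$. In case (c) we have $d_n=O(\delta_n)$. Since $\langle g,x-w\rangle\le\|g\|\operatorname{dist}(w,K)$, we also have $\sigma_n=O(\delta_n)$. $\square$

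It remains to choose one point of $S_n(\epsilon_n)$. These sets need not be closed or convex. The next two lemmas adapt the technique of [9], [12] to this situation.

Call a map $\ell$ from $X$ into a linearly ordered set a *label* if the sets $\{\ell\le\ell(x)\}$ and $\{\ell<\ell(x)\}$ are weak\* closed for every $x\in X$. If $\varphi:X\to\mathbb R$ is weak\* lower semicontinuous, then $\lceil\varphi\rceil$ is a label. We fix $\theta>0$ and put

$$
\ell_0(x)=\lceil\|x\|/\theta\rceil .
$$

**Lemma 3.2.** *There are labels $\ell_1,\ell_2,\dots$ with the following property. Suppose that for each $k$ we have $\ell_k(x_n)=\ell_k(x)$ for all large $n$. Then $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$, and $x_n\to x$ if $Z$ is Asplund. In particular, the labels separate the points of $X$.*

*Proof.* Let $Z$ be Asplund and fix $k\ge1$. It suffices to construct a label whose fibers have diameter at most $1/k$.

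For each integer $m\ge1$ define weak\* compact sets $C^m_\alpha$ by transfinite recursion. Let $C^m_0=B_m$, and take intersections at limit ordinals. If $C^m_\alpha\neq\emptyset$, obtain $C^m_{\alpha+1}$ from it by removing a nonempty relatively weak\* open subset of diameter at most $1/k$, as Theorem 2.1 allows. The recursion ends with the empty set.

For $x\in X$, let $m\ge1$ be the least integer with $x\in B_m$, and let $\alpha$ be the unique ordinal with $x\in C^m_\alpha\setminus C^m_{\alpha+1}$. Put $\ell_k(x)=(m,\alpha)$. Order the pairs by declaring $(m,\alpha)<(m',\alpha')$ if $m<m'$, or if $m=m'$ and $\alpha>\alpha'$. Then

$$
\{\ell_k\le(m,\alpha)\}=B_{m-1}\cup C^m_\alpha,\qquad\{\ell_k<(m,\alpha)\}=B_{m-1}\cup C^m_{\alpha+1},
$$

where $B_{m-1}$ is omitted if $m=1$. So $\ell_k$ is a label of the required kind.

If $Z$ is separable and not Asplund, let $(z_i)$ be dense in $Z$. Enumerate the labels $x\mapsto\lceil j\langle x,z_i\rangle\rceil$ and $x\mapsto\lceil j\|x\|\rceil$, for $i,j\ge1$. The hypothesis gives $\|x_n\|\to\|x\|$ and $\langle x_n,z_i\rangle\to\langle x,z_i\rangle$ for every $i$. Hence $x_n\rightharpoonup x$. $\square$

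We fix such labels. They depend only on the space. For a nonempty set $T\subseteq X$ put $T^{(-1)}=T$. For $k\ge0$, let $T^{(k)}$ be the set of minimizers of $\ell_k$ on $T^{(k-1)}$ if there are any, and let $T^{(k)}=T^{(k-1)}$ otherwise. All these sets are nonempty.

**Lemma 3.3.** *Let $S\neq\emptyset$. Then $\bigcap_kS^{(k)}$ consists of a single point $x^\dagger$, and $\|x^\dagger\|<\|x\|+\theta$ for all $x\in S$.*

*Let $0<\epsilon_n\to0$, and suppose that $x^\dagger\in T_n\subseteq S_n(\epsilon_n)$ and $y_n\in T_n^{(n)}$ for all large $n$. Then for each $k$ we have $\ell_k(y_n)=\ell_k(x^\dagger)$ for all large $n$.*

*Proof.* The label $\ell_0$ takes nonnegative integer values, so it attains its minimum on $S$. By Lemma 3.1, $S^{(0)}$ is weak\* compact. Suppose that $S^{(k-1)}$ is weak\* compact. The sets

$$
S^{(k-1)}\cap\{\ell_k\le\ell_k(x)\},\qquad x\in S^{(k-1)},
$$

form a chain of nonempty weak\* compact sets. Their intersection is therefore nonempty and weak\* compact, and it is the set of minimizers $S^{(k)}$.

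It follows that $\bigcap_kS^{(k)}\ne\emptyset$. Every label is constant on this intersection, so it is a single point $x^\dagger$. For $x\in S$ we have

$$
\|x^\dagger\|\le\theta\ell_0(x^\dagger)\le\theta\ell_0(x)<\|x\|+\theta.
$$

Write $\lambda_k=\ell_k(x^\dagger)$. By induction, $S^{(k)}=\{x\in S:\ell_i(x)\le\lambda_i\text{ for }i\le k\}$. Hence the set

$$
E_k=\{x\in X:\ \ell_i(x)\le\lambda_i\text{ for }i<k,\ \ \ell_k(x)<\lambda_k\}
$$

does not meet $S$. It is weak\* closed, and it is bounded because $\ell_0\le\lambda_0$ on it. If $E_k$ met infinitely many of the sets $T_n$, then Theorem 2.1 and Proposition 3.1 would produce a point of $E_k\cap S$. Therefore, for each $k$,

$$
T_n\cap(E_0\cup\dots\cup E_k)=\emptyset\quad\text{for all large }n. \tag{11}
$$

Take $n\ge k$ so large that (11) holds and $x^\dagger\in T_n$. We claim that

$$
T_n^{(i)}=\{x\in T_n:\ \ell_j(x)=\lambda_j\text{ for }0\le j\le i\},\qquad -1\le i\le k.
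$$

This is trivial for $i=-1$. If it holds for $i-1$, then $T_n^{(i-1)}$ contains $x^\dagger$, and by (11) it contains no point with $\ell_i<\lambda_i$. So $\ell_i$ attains the minimum $\lambda_i$ on this set, which proves the claim for $i$. Since $y_n\in T_n^{(n)}\subseteq T_n^{(k)}$, the lemma follows. $\square$

Our regularized solution is an arbitrary point

$$
y_n\in\big(S_n(\epsilon_n)\big)^{(n)}. \tag{12}
$$

If $S_n(\epsilon_n)$ is empty, we leave $y_n$ undefined and put $\|y_n\|=\infty$. We can now state the main result.

**Theorem 3.2.** *Assume (H1)–(H4), let $0<\epsilon_n\to0$, and choose $y_n$ by (12).*

*(i) If $S=\emptyset$, then $\|y_n\|\to\infty$.*

*(ii) Let $S\ne\emptyset$. The solution $x^\dagger$ of Lemma 3.3 is independent of the perturbed data and satisfies $\|x^\dagger\|<\min_{x\in S}\|x\|+\theta$. Suppose that*

$$
\epsilon_n>\eta_n(x^\dagger)\quad\text{for all large }n. \tag{13}
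$$

*Then $y_n$ is defined for all large $n$, $y_n\rightharpoonup x^\dagger$ and $\|y_n\|\to\|x^\dagger\|$. If $Z$ is Asplund, in particular if $X$ is reflexive, then*

$$
\|y_n-x^\dagger\|\to0 .
$$

*(iii) Let $S\neq\emptyset$. In cases (a) and (b) of Theorem 3.1 we have $\eta_n(x^\dagger)\to0$, so (13) holds whenever $\epsilon_n\to0$ slowly enough. In case (c), (13) holds whenever $\delta_n/\epsilon_n\to0$.*

*Proof.* A bounded subsequence of $(y_n)$ has a weak\* convergent subsequence, whose limit lies in $S$ by Proposition 3.1. This proves (i).

Under (13) we have $x^\dagger\in S_n(\epsilon_n)$ for all large $n$. So (ii) follows from Lemma 3.3 with $T_n=S_n(\epsilon_n)$, together with Lemma 3.2.

Assertion (iii) is Theorem 3.1 applied to $x^\dagger$. $\square$

If a point of $K_n$ is wanted, $y_n$ may be replaced by any point of $K_n$ within $2\epsilon_n$ of it. Returning to (1), we obtain the following counterpart of [5, Theorems 3.2 and 3.3].

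**Corollary 3.1.** *Let $Y$ be a Banach space, $X$ a reflexive Banach space, and $\zeta:X\to Y$ linear and continuous. Let $F$ be single-valued, bounded and pseudo-monotone, with $\zeta(X)\subseteq D(F)$. Suppose that $\Omega\cap\zeta(X)$ is weakly dense in $\Omega$, and that the sets $K_n$ in (2) are nonempty, convex and converge to $K$ in the sense of Mosco. Suppose also that*

$$
\|F_nv-Fv\|\le\alpha_n\kappa(\|v\|)\quad(v\in\Omega_n\cap\zeta(X)),\qquad\|f_n-f\|\le\beta_n,
$$

*where $\kappa$ is nondecreasing and $0<\alpha_n,\beta_n\to0$. Define $y_n$ by (12), with $D_n=K_n$.*

*Then there are numbers $\eta_n\ge0$, depending on the data and tending to zero, such that for every sequence $\epsilon_n\to0$ with $\epsilon_n>\eta_n$ the following are equivalent:*

*(a) VI (1) has a solution in $\zeta(X)$;*

*(b) $(y_n)$ has a bounded subsequence;*

*(c) the whole sequence $(y_n)$ converges in the norm of $X$.*

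*In this case $\zeta y_n$ converges in the norm of $Y$ to a solution of (1). If $\Omega_n=\Omega$, the condition $\epsilon_n>\eta_n$ may be replaced by $(\alpha_n+\beta_n)/\epsilon_n\to0$.*

*Proof.* The operator $A$ in (2) is bounded. If $u_n\rightharpoonup u$, then $\zeta u_n\to\zeta u$ weakly and $\langle f,\zeta u_n-\zeta u\rangle\to0$. So $A$ inherits pseudo-monotonicity from $F$ (cf. [5, Proposition 3.1]). Hypothesis (H4) holds with $\delta_n=\alpha_n+\beta_n$ and with $\|\zeta\|(1+\kappa(\|\zeta\|r))$ in place of $\kappa(r)$.

A point $x\in K$ lies in $S$ if and only if $\langle F\zeta x-f,v-\zeta x\rangle\ge0$ for all $v\in\Omega\cap\zeta(X)$. By weak density, this means that $\zeta x$ solves (1). Now apply Theorem 3.2, with $\eta_n=\eta_n(x^\dagger)$ if $S\neq\emptyset$ and $\eta_n=0$ otherwise. If $\Omega_n=\Omega$, then $K=K_n=D_n$, and case (c) of Theorem 3.1 applies. $\square$

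In a separable space, rule (12) can be replaced by the approximate minimization of one explicit functional. Let $(a_j)_{j\ge1}$ be dense in $X$, and put

$$
\ell_k(x)=\min\{j\ge1:\ \|x-a_j\|\le1/(2k)\},\qquad k\ge1.
$$

The sublevel sets of $\ell_k$ are finite unions of closed balls, and its fibers have diameter at most $1/k$. So these labels have the property required in Lemma 3.2. Let $L_k=\ell_1+\dots+\ell_k$ and

$$
\Phi(x)=\theta\Big(\ell_0(x)-\sum_{k=1}^\infty2^{-L_k(x)}\Big).
$$

**Theorem 3.3.** *Let $X$ be separable, with the labels just defined. Then $\Phi$ is weak\* lower semicontinuous and $|\Phi(x)-\|x\||\le\theta$ on $X$. Theorem 3.2 remains true, with norm convergence, if (12) is replaced by*

$$
y_n\in S_n(\epsilon_n),\qquad\Phi(y_n)\le\inf_{S_n(\epsilon_n)}\Phi+\frac1n .
$$

*Proof.* Each $\ell_k$ is weak\* lower semicontinuous. Since $L_k\ge k$, the series converges uniformly and its sum lies in $(0,1]$. This gives the first two assertions. The proofs of (i) and (iii) are unchanged, so only (ii) has to be checked.

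Suppose that $i$ is the first index with $\ell_i(x)\ne\ell_i(x^\dagger)$, and that $\ell_i(x)>\ell_i(x^\dagger)$. We claim that

$$
\Phi(x)\ge\Phi(x^\dagger)+\theta\,2^{-L_{i+1}(x^\dagger)}. \tag{14}
$$

For $i=0$ this follows from $\Phi(x)\ge\theta(\ell_0(x)-1)\ge\theta\ell_0(x^\dagger)$. For $i\ge1$ it follows from

$$
\sum_{k\ge i}2^{-L_k(x)}\le2^{1-L_i(x)}\le2^{-L_i(x^\dagger)}\le\sum_{k\ge i}2^{-L_k(x^\dagger)}-2^{-L_{i+1}(x^\dagger)}.
$$

Fix $k$. For large $n$ we have $\Phi(y_n)\le\Phi(x^\dagger)+1/n$ by (13), and $y_n\notin E_0\cup\dots\cup E_k$ by (11). If the labels of $y_n$ and $x^\dagger$ first differed at an index $i\le k$, we would therefore have $\ell_i(y_n)>\ell_i(x^\dagger)$. For large $n$ this contradicts (14). Lemma 3.2 now gives $y_n\to x^\dagger$. $\square$

We next give an application in which $X$ is not reflexive.

**Example 3.1.** Let $J:X\to\mathbb R$ be convex, weak\* lower semicontinuous and bounded on bounded sets. Then $\partial J$ is bounded and has nonempty convex $\sigma(X^*,X)$-compact values. We check that it is pseudo-monotone.

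Let $u_i\rightharpoonup u$ be a bounded net, and let $g_i\in\partial J(u_i)$ satisfy $\limsup\langle g_i,u_i-u\rangle\le0$. Since $\langle g_i,u_i-u\rangle\ge J(u_i)-J(u)$, we have $\langle g_i,u_i-u\rangle\to0$. Given $z$, pass to a subnet that realizes $\liminf\langle g_i,u_i-z\rangle$ and along which $g_i\to g$ in $\sigma(X^*,X)$. Taking limits in $J(w)\ge J(u_i)+\langle g_i,w-u_i\rangle$ gives $g\in\partial J(u)$, and the lower limit equals $\langle g,u-z\rangle$.

Thus case (c) of Theorem 3.1, with $K\subseteq D_n$, applies to the minimization of $J$ over $K$. For $X=\ell^1$, Theorem 3.2 gives norm convergence.

If $G$ is a bounded Lipschitz domain, then $BV(G)$ is the dual of a separable space [2, Remark 3.12]. Here one may take $J(u)=|Du|(G)+\|u-u_0\|_{L^1}$, and the conclusion is that $y_n\to x^\dagger$ in $L^1(G)$ and $|Dy_n|(G)\to|Dx^\dagger|(G)$. In contrast with [5, Example 3.2], no minimizer is required to belong to $W^{1,2}(G)$. $\square$

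The next two examples explain why (4) had to be changed.

**Example 3.2.** Let $X=Y=\Omega=\Omega_n=\mathbb R$, let $\zeta$ be the identity, and let $f=f_n=0$. Given any $R$ and $\kappa$ as in (4), choose $a$ such that $Rx>\sup\kappa$ for $x\ge a-1$. Put

$$
Fx=F_nx=\min\{1,|x-a|\}.
$$

This operator is bounded and continuous, hence pseudo-monotone. It satisfies the growth condition of [5, Theorem 3.1], because $xFx\ge-|x|$. The unique solution of (1) is $a$.

Inequality (4) reads $|Fx+\epsilon_nRx|\le\epsilon_n\kappa(|x|)$, which is false for $x\ge a-1$. For $x<a-1$ it forces $|Rx|\ge\epsilon_n^{-1}-\sup\kappa$. Hence every sequence of solutions of (4) tends to $-\infty$, however slowly $\epsilon_n\to0$. $\square$

**Example 3.3.** Let $X$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$, and let $K=e_0^\perp$ and $D_n=K_n=K+e_0/n$. Take a continuous curve $c:(0,\infty)\to K$ of unit vectors with $c(t)\rightharpoonup0$ as $t\to0$, and set $c(0)=0$. Let $Au=A_nu=u+c(\|u\|)$.

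If $u_n\rightharpoonup u$, then $\langle c(\|u_n\|),u_n-u\rangle\to0$, as one sees along subsequences on which $\|u_n\|$ converges. So $\limsup\langle Au_n,u_n-u\rangle\le0$ implies $u_n\to u$ and $Au_n\rightharpoonup Au$. Thus $A$ satisfies (H3), and $0\in S$.

For $x\in K_n$, the projection of $Ax$ onto $K$ has norm at least $1-\|x\|$. If we insisted on $u=x$ in (7), every solution would have norm at least $1-\epsilon$. The freedom to move $u$ is therefore needed in Theorem 3.1(a). $\square$

Finally, we show that three restrictions in Theorem 3.2 apply to every procedure. Fix error levels $0<\delta_n\to0$. By a *method* we mean any sequence of maps $M_n$, each assigning a point of $X$ to the $n$-th perturbed data. The cardinality argument in part (a) below is of the kind used in [18].

**Proposition 3.2.**

*(a) Let $X=Z^*$, where $Z$ is not Asplund. There is a bounded linear monotone operator $B:X\to Z\subseteq X^*$ such that $B-f$ satisfies (H3) for all $f\in Z$, and no method achieves*

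$$
\operatorname{dist}(M_n(f_n),B^{-1}f)\to0
$$

*for all $f\in B(X)$ and all $f_n\in Z$ with $\|f_n-f\|\le\delta_n$.*

*(b) Let $X=K=K_n=\mathbb R$. No method converges to a solution of least norm for every solvable problem with $A$ Lipschitz and all data with $\sup|A_n-A|\le\delta_n$.*

*(c) Let $X=\mathbb R^2$ and $A=A_n\equiv(0,1)$. No method converges to a solution for every closed convex $K$ with $S\ne\emptyset$ and all closed convex $K_n\to K$ in the sense of Mosco.*

*Proof.* (a) Let $Z_0\subseteq Z$ be a separable closed subspace with nonseparable dual, and let $(z_k)$ be dense in its unit ball. Put

$$
Bx=\sum_{k\ge1}2^{-k}\langle x,z_k\rangle z_k .
$$

This operator takes values in $Z_0$ and is weak\*-to-norm continuous on bounded sets. So $B-f$ satisfies (H3) for $f\in Z$. Since $\langle Bx,x\rangle=\sum2^{-k}\langle x,z_k\rangle^2$, the operator is monotone, and $Bx=Bx_0$ holds exactly when $x$ and $x_0$ agree on $Z_0$.

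Let $Q$ be a countable dense subset of $Z_0$. For any $x_0\in X$ there are $f_n\in Q$ with $\|f_n-Bx_0\|\le\delta_n$. If the method existed, $x_0|_{Z_0}$ would lie in the norm closure of the countable set $\{M_n(q)|_{Z_0}:n\ge1,\ q\in Q\}$. By the Hahn–Banach theorem $Z_0^*$ would be separable, a contradiction.

(b) Suppose that such a method exists. Let $r_j=2-1/j$. Put $I_j=(-r_{j+1},r_j)$ for odd $j$ and $I_j=(-r_j,r_{j+1})$ for even $j$. These intervals increase, and the functions $\varphi_j=\operatorname{dist}(\cdot,\mathbb R\setminus I_j)$ are bounded by $2$.

Having chosen $n_1<\dots<n_{j-1}$, define

$$
c_j=2^{-j}\min\{1,\delta_{n_1},\dots,\delta_{n_{j-1}}\},\qquad G_j=\sum_{i\le j}c_i\varphi_i .
$$

The only zero of $G_j$ of least modulus is $(-1)^{j+1}r_j$. Applying the method to the exact data $G_j$, we find $n_j>n_{j-1}$ with $(-1)^{j+1}M_{n_j}(G_j)>1/2$.

The function $A=\sum_ic_i\varphi_i$ is Lipschitz and vanishes at $2$. It satisfies $\sup|A-G_j|\le2^{1-j}\delta_{n_j}\le\delta_{n_j}$. Take $A_{n_j}=G_j$, and $A_n=A$ for all other $n$. These data are admissible, but $M_n(A_n)$ does not converge.

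(c) Let $P_j$ be the segment from $(0,0)$ to $(j,-1/j)$. The VI on $P_j$ has the unique solution $(j,-1/j)$. If the method existed, applying it to the constant data $P_j$ would give indices $n_1<n_2<\cdots$ with $\|M_{n_j}(P_j)\|\ge j-1$.

Let $K=[0,\infty)\times\{0\}$, so that $S=K$. Take $K_{n_j}=P_j$, and $K_n=K$ for all other $n$. Then $K_n\to K$ in the sense of Mosco, but $M_n(K_n)$ is unbounded. $\square$

## 4. CONCLUDING REMARKS

For the procedure (7), (12) in the setting of Corollary 3.1, solvability of the embedded inequality, boundedness of the regularized solutions and norm convergence of their whole sequence are equivalent. The converse asked about in [5] therefore holds for this procedure, although it fails for (4).

In case (c) of Theorem 3.1 the choice $\epsilon_n=\sqrt{\delta_n}$ works for all problems at once. Together with Proposition 3.2(a), this shows that $Z^*$ admits a norm convergent method for all solvable problems satisfying (H2)–(H4), (9) and $K\subseteq D_n$ if and only if $Z$ is Asplund.

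The rule of choice involves global nonconvex minimization, and we make no claim about its numerical cost or about rates of convergence. As in [5], only solutions lying in $\zeta(X)$ are recovered, although Example 3.1 shows that $X$ can now be taken larger. It would be interesting to find classes of pseudo-monotone operators for which the choice can be carried out by an iterative process.
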